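\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sq}{sq}

\title{\bf Calibrating one equation of an ODE system from unequally sampled coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each equation in a system of ordinary differential equations (ODEs) may involve all the coordinates, although some coordinates are measured far less often than others. We determine the minimax rate for estimating one equation, in squared error along the true trajectory, for every allocation of sample sizes, zero included. At first order, the least sampled coordinate imposes a floor on the error. At every higher order there is no floor: the two sample sizes enter through a product, and the equation can be estimated at a polynomial rate even if the other coordinates are never observed. For example, take a second order system with a twice differentiable right-hand side, $n$ observations of the coordinate of interest and $m$ of the scarcest one. The rate is $n^{-4/9}+m^{-1/2}n^{-2/9}$. The product term comes from pairs of nearly coincident turning points. An explicit two-stage estimator attains the rates without logarithmic loss, for H\"older smoothness at least one at first order and at least two at higher orders.
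\end{abstract}

\section{Introduction}

Systems of ODEs describe interacting quantities, and these quantities are seldom equally easy to measure. In an epidemic, for instance, cases may be counted daily while immunity is surveyed a few times a year. Often only one of the equations is of interest. One would then like to know how much must be spent on measuring the remaining coordinates.

Consider a $d$-dimensional system of order $\nu$,
\begin{equation}\label{ode}
x^{(\nu)}(t)=f(z(t)),\qquad z=(x,x',\ldots,x^{(\nu-1)})\in\R^p,\quad p=\nu d,
\end{equation}
with unknown $f=(f_1,\ldots,f_d)$. Coordinate $j$ is observed at its own times $t_{j1},\ldots,t_{jn_j}\in[0,1]$:
\begin{equation}\label{obs}
y_{ji}=x_j(t_{ji})+\epsilon_{ji},\qquad \epsilon_{ji}\sim N(0,\sigma_j^2)\ \text{independent},\quad \sigma_j>0.
\end{equation}
This is the model of \citet{Li}. They measure error along the true trajectory, by the sum over $j$ of
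\begin{equation}\label{loss}
\cL_j(\hat f_j)=\int_0^1\big|\hat f_j(z(t))-f_j(z(t))\big|^2dt .
\end{equation}
Their model permits unequal $n_j$, but their bound involves only $\min_kn_k$. We ask how the optimal error for the $j$th equation depends on the whole vector $(n_1,\ldots,n_d)$.

Two answers suggest themselves. Since $f_j(z(t))=x_j^{(\nu)}(t)$, perhaps only $n_j$ matters. On the other hand, $\hat f_j$ is given the state and not the time, so perhaps a poorly measured input limits the accuracy however large $n_j$ is. The first answer is wrong at every order. The second is right at first order and wrong at all higher orders. For $\beta$-H\"older $f$, put
\[
h_j=(n_j+1)^{-1/(2\beta+2\nu+1)},\qquad g=\max_{1\le k\le d}h_k .
\]
We show that the minimax risk is of order
\begin{equation}\label{rate}
\varrho_j=\begin{cases}
h_j^{2\beta}+g^{2\beta+2},&\nu=1,\\[3pt]
h_j^{2\beta}+g^{3(\beta+1)/2}\,h_j^{(\beta+2)/2},&\nu\ge2,
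\end{cases}
\end{equation}
for $\beta\ge1$ in the first line and $\beta\ge2$ in the second. The trajectory need not be monotone, generic, or separated from itself.

Section \ref{related} reviews earlier work. Section \ref{main} gives the estimator, the theorems and a consequence for variable selection. Section \ref{concl} states what remains open. The proofs are in the appendices.

{\bf Terminologies and Notation:} The entry of $z$ that corresponds to $x_j^{(i)}$ is $z_{j,i}$. We write $|z|$ for the maximum norm and $|I|$ for Lebesgue measure. The constants $C,c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\beta,\nu,d$, the $\sigma_j$, and the numbers $L,C_0$ below. They never depend on the sample sizes or on the particular system.

\section{Related Work}\label{related}

The two-stage network estimator of \citet{Li} is consistent for \eqref{loss} when $f$ is compositional. With width $N$, depth $\ell$ and $m=\min_kn_k$, their bound contains terms of the form $N^\ell m^{-a}$, $(N2^{-\ell})^{a'}$ and $N^{-a''}$. For finite smoothness it is therefore at least $\exp(-C\sqrt{\log m})$.

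Sharper rates are known for first order systems whose coordinates are observed together. \citet{Paul} treat a scalar monotone trajectory, where the rate is that of derivative estimation \citep{Stone}. \citet{Chen} and \citet{Dai} study additive and reproducing kernel models in high dimension. \citet{Schotz} and \citet{SS} prove upper and lower bounds for H\"older fields on a region covered by the trajectories, and \citet{Henneuse} treats random initial values. \citet{Pan} give identifiability bounds, and handle higher orders by reduction to first order. We know of no earlier result that separates the roles of the different $n_j$.

Recovering dynamics from one coordinate and its derivatives goes back to \citet{Packard}. The closest precedent for our geometric argument is the observation of \citet{Schroer} that a reconstruction with self-intersections can still predict well most of the time. \citet{BGS} prove quantitative versions for delay coordinates of typical observables. In our problem the observable is prescribed, the curve is estimated from noisy data, and the bound must hold for every system. The rate is then set by tangential self-intersections.

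Several tools are borrowed. Stage 2 is a Nadaraya--Watson average, and the covering step in Lemma \ref{reduce} is familiar from distribution-free regression \citep{DW}. Lemma \ref{root} is an elementary case of known results on roots of smooth functions \citep{GG}. Lemma \ref{traj} uses the ideas behind the period bound of \citet{Yorke} and the zero bound of \citet{VP}. The lower bounds use Le Cam's method for mixtures \citep{Tsybakov}. We prove the versions that we need.

\section{Methodology and Main Theorem}\label{main}

\begin{definition}
For $\beta\ge1$ and $L>0$, the class $\cP(\beta,L)$ consists of the systems \eqref{ode} with $|z(0)|\le L$ and the following property. For every $j$, the partial derivatives of $f_j$ of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by $L$ on $\R^p$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
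\end{definition}

We write $C^\beta$ for the corresponding H\"older space. The observation times may be irregular and asynchronous, and $n_j=0$ is allowed. We assume that, for every $j$ and every interval $I\subset[0,1]$,
\begin{equation}\label{design}
C_0^{-1}n_j|I|-C_0\le\#\{i:t_{ji}\in I\}\le C_0(n_j|I|+1).
\end{equation}

\subsection{Stage 1: Piecewise Polynomial Estimator}

Divide $[0,1]$ into $\lceil1/h_j\rceil$ equal bins. On each bin, fit a polynomial of degree $\lceil\beta\rceil+\nu-1$ to series $j$ by least squares, and let $\hat x_j^{(i)}$ be its $i$th derivative. If $n_j$ is below a sufficiently large constant $n_0$, set all these estimates to zero. The estimates with $i<\nu$ form the estimated state $\hat z(t)$.

\subsection{Stage 2: State Matching Estimator}

Given a state, we average the estimated $\nu$th derivative over the times at which the system appears to have been near that state. Nearness is measured in units of the Stage 1 errors:
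\begin{equation}\label{norm}
\|z\|_j=\max\bigg\{\frac{|z|}{g^{\beta+1}},\ \frac{|z_{j,\nu-1}|}{h_j^{\beta+1}},\ \frac{|z_{j,\nu-2}|}{h_j^{\beta+2}}\bigg\},
\end{equation}
where only the first entry is used if $\nu=1$. The estimator is
\begin{equation}\label{est}
\hat f_j(z)=\frac{\int_0^1e^{-\|z-\hat z(s)\|_j}\,\hat x_j^{(\nu)}(s)\,ds}{\int_0^1e^{-\|z-\hat z(s)\|_j}\,ds}.
\end{equation}
Each evaluation takes two one-dimensional integrals, and no training is needed.

\begin{theorem}\label{upper}
For all $\nu\ge1$, $\beta\ge1$ and $n_1,\ldots,n_d\ge0$, the estimator \eqref{est} satisfies
\begin{equation}\label{up1}
\sup_{\cP(\beta,L)}\E\,\cL_j(\hat f_j)\lesssim h_j^{2\beta}+g^{2\beta+2}.
\end{equation}
If $\nu\ge2$ and $\beta\ge2$, then
\begin{equation}\label{up2}
\sup_{\cP(\beta,L)}\E\,\cL_j(\hat f_j)\lesssim h_j^{2\beta}+g^{3(\beta+1)/2}h_j^{(\beta+2)/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
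Let $d\ge2$, $\nu\ge1$ and $\beta\ge1$. There is $L_0=L_0(\beta,\nu)$ such that, for $L\ge L_0$ and all $n_1,\ldots,n_d\ge0$,
\[
\inf_{\tilde f_j}\ \sup_{\cP(\beta,L)}\E\,\cL_j(\tilde f_j)\gtrsim\varrho_j ,
\]
where the infimum is over all measurable estimators. This remains true if $z(0)$ is known and $f$ is known to depend on at most $2\nu$ of its inputs.
\end{theorem}

The first term of $\varrho_j$ is the usual cost of estimating $x_j^{(\nu)}$. Write $m=\min_kn_k$. In the range where the theorems match, the other coordinates cost nothing in rate exactly when
\[
m+1\gtrsim n_j^{\beta/(\beta+1)}\quad(\nu=1),\qquad\qquad m+1\gtrsim n_j^{(3\beta-2)/(3\beta+3)}\quad(\nu\ge2).
\]
Summing \eqref{up1} over $j$ also gives the optimal rate $g^{2\beta}$ for the total loss of \citet{Li}, for every $\beta\ge1$ and with no compositional assumption.

\begin{example}
Let $\beta=2$ and $n=n_j\ge m\ge1$. The minimax risk is of order
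\[
n^{-4/7}+m^{-6/7}\quad(\nu=1),\qquad\qquad n^{-4/9}+m^{-1/2}n^{-2/9}\quad(\nu=2).
\]
For bounded $m$, only the second tends to zero.
\end{example}

The second term has an informal explanation. Two passes of the trajectory can be confused only if they are within $g^{\beta+1}$ of each other, and $f_j$ may then differ between them by $D\asymp g^{\beta+1}$. At first order such passes can run side by side for a time of order one, which costs $D^2$.

At higher order, let $u=x_j^{(\nu-2)}$ and $v=u'$. Then $x_j^{(\nu)}=v\,dv/du$, so the two passes have different slopes in the $(u,v)$ plane, and series $j$ separates them. The separation is slowest at a common turning point, where the passes look like $u=v^2/2$ and $u=v^2/(2+2D)$. These parabolas stay within the resolution $h_j^{\beta+2}$ of each other for a time of order $(h_j^{\beta+2}/D)^{1/2}$, which costs $D^{3/2}h_j^{(\beta+2)/2}$. The main work in Theorem \ref{upper} is to show that all self-intersections together, at all scales, cost no more than this one.

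\subsection{Variable Selection}

\begin{corollary}\label{dec}
Let $\nu\ge2$ and $\beta\ge2$, and omit the first entry in \eqref{norm}. Then \eqref{est} uses only series $j$, depends only on the two inputs $x_j^{(\nu-2)}$ and $x_j^{(\nu-1)}$, and has risk $O(h_j^{(\beta+2)/2})$ uniformly over $\cP(\beta,L)$. For $d\ge2$ and $L\ge L_0$, no estimator based on series $j$ alone has a better uniform rate.
\end{corollary}

Thus every such system, however strongly coupled, is fitted at a polynomial rate by $d$ uncoupled scalar equations. Convergence in the loss \eqref{loss} is therefore not, by itself, evidence that any interaction has been recovered. Joint estimation does help with the rate: for equal sample sizes it improves $h_j^{(\beta+2)/2}$ to $h_j^{2\beta}$. At first order, Theorem \ref{lower} shows that joint estimation is necessary even for uniform consistency.

\section{Conclusion}\label{concl}

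We have determined how the sampling of each coordinate affects the calibration of one equation. At orders above one, observations of the coordinate of interest can replace observations of the others, at the exchange rate given by \eqref{rate}. At first order they cannot.

For $\nu\ge2$ and $1\le\beta<2$, the bounds \eqref{up1} and Theorem \ref{lower} match when $m\gtrsim n_j^{\beta/(\beta+1)}$. We have not determined the rate for smaller $m$ in that range. The lower bound takes $L$ large enough for a trajectory to return near an earlier state within unit time, and smaller classes may have faster rates. The estimator also requires knowledge of $\beta$.

\appendix

\section{Proof of Theorem \ref{upper}}

Fix a system in $\cP(\beta,L)$ and an index $j$. Write $h=h_j$ and $w=x_j^{(\nu)}=f_j\circ z$. The state solves an autonomous equation $z'=F(z)$ with $F$ globally Lipschitz. It therefore extends to all times and is bounded on $[-1,2]$. Repeated differentiation shows that every $x_k$ is bounded in $C^{\beta+\nu}[-1,2]$.

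The first two lemmas reduce the theorem to a deterministic statement.

\begin{lemma}\label{stage1}
For $t\in[0,1]$, $1\le k\le d$ and $0\le i\le\nu$, the error $\hat x_k^{(i)}(t)-x_k^{(i)}(t)$ is Gaussian, possibly degenerate, with mean and standard deviation $O(h_k^{\beta+\nu-i})$.
\end{lemma}

\begin{proof}
If $n_k<n_0$, then $h_k\asymp1$ and the claim is immediate. Otherwise let $q$ be the degree of the fit. Rescale a bin to unit length and cut it into $2q+1$ equal parts. By \eqref{design}, each part contains $\asymp n_kh_k$ design points once $n_0$ is large. The coefficients of a polynomial of degree $q$ are controlled by its values at one point from every second part. So the Gram matrix of the monomials has all eigenvalues $\asymp n_kh_k$.

The fitted coefficients thus differ from the rescaled Taylor coefficients by a Gaussian vector with mean $O(h_k^{\beta+\nu})$ and covariance $O((n_kh_k)^{-1})=O(h_k^{2\beta+2\nu})$. Differentiating $i$ times and undoing the scaling gives the claim.
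\end{proof}

For $0<\eta\le1$, call a measure $\pi$ on pairs $(t,s)\in[0,1]^2$ an \emph{$\eta$-coupling} if its $t$-marginal is at most Lebesgue measure and its $s$-marginal is at most $\eta$ times Lebesgue measure. Such a measure has mass at most $\eta$, and
\begin{equation}\label{rect}
\pi(T\times S)\le\min\big\{|T|,\ |S|,\ \sqrt{\eta|T||S|}\big\}.
\end{equation}

\begin{lemma}\label{reduce}
For $r=1,2,\ldots$ there is an $e^{-r/2}$-coupling $\pi_r$, concentrated on $\{\|z(s)-z(t)\|_j\le r\}$, such that
\[
\E\,\cL_j(\hat f_j)\lesssim h^{2\beta}+\sum_{r\ge1}\int|w(s)-w(t)|^2\,d\pi_r .
\]
\end{lemma}

\begin{proof}
Put $\rho(t,s)=\|z(s)-z(t)\|_j$ and $H(t)=\int_0^1e^{-\rho(t,s)}ds$. Let $\mu_t(ds)=e^{-\rho(t,s)}ds/H(t)$, a nonrandom probability measure. By Lemma \ref{stage1}, the error $E_s=\|\hat z(s)-z(s)\|_j$ satisfies $\E e^{4E_s}\le C$.

At the point $z(t)$, the weight of $s$ in \eqref{est} lies between $e^{-\rho(t,s)-E_s}$ and $e^{-\rho(t,s)+E_s}$. Two applications of Jensen's inequality give
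\[
|\hat f_j(z(t))-w(t)|^2\le\frac{\int e^{E_s}|\hat x_j^{(\nu)}(s)-w(t)|^2\mu_t(ds)}{\int e^{-E_s}\mu_t(ds)}
\le\iint e^{E_s+E_{s'}}|\hat x_j^{(\nu)}(s)-w(t)|^2\mu_t(ds)\mu_t(ds').
\]
By Cauchy--Schwarz and Lemma \ref{stage1}, the expectation is $\lesssim h^{2\beta}+\int|w(s)-w(t)|^2\mu_t(ds)$.

Restrict the measure $dt\,\mu_t(ds)$ to $\{r-1\le\rho<r\}$. Its $t$-marginal has density at most one. Its $s$-marginal has density at most $e^{1-r}\int_{\rho(t,s)<r}dt/H(t)$. The $\|\cdot\|_j$-ball of radius $r$ about $z(s)$ is covered by at most $(1+4r)^p$ sets of diameter at most one. If $T$ is the set of times spent in one of them, then $H\ge|T|/e$ on $T$, so $\int_Tdt/H\le e$. The density is therefore at most $e^{2-r}(1+4r)^p\le Ce^{-r/2}$, with $C\ge1$. Divide the restricted measure by $C$ to obtain $\pi_r$.
\end{proof}

Write $\sq(a)=\operatorname{sign}(a)\sqrt{|a|}$.

\begin{lemma}\label{root}
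If $\phi'$ is $K$-Lipschitz on a compact interval $S$, the total variation of $\sq\phi$ on $S$ is at most $\sqrt K|S|+2\sup_S|\phi|^{1/2}$.
\end{lemma}

\begin{proof}
If $\phi'$ has no zero, then $\sq\phi$ is monotone. Otherwise it suffices to consider partitions whose interior points are zeros of $\phi'$, since $\phi$ is monotone between zeros. Each interval $[a,b]$ of such a partition contains a zero of $\phi'$, so $|\phi(b)-\phi(a)|\le K(b-a)^2/2$. Now use $|\sq y-\sq y'|\le\sqrt{2|y-y'|}$ and sum.
\end{proof}

In the next three lemmas, $\nu\ge2$ and $\beta\ge2$. Put
\[
u=x_j^{(\nu-2)},\qquad v=u',\qquad \kappa=|z'(0)|\lesssim1,\qquad \Delta(t,\theta)=w(t+\theta)-w(t),
\]
so that $w=v'$. If $\kappa=0$, the trajectory is constant and Lemma \ref{reduce} already proves the theorem. We assume $\kappa>0$. A \emph{$V$-lap} of a compact interval $S$ is a component of $\{s\in S:|v(s)|>V\}$ that contains a point with $|v|\ge2V$.

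\begin{lemma}\label{traj}
\emph{(a)} The function $w'$ is $C\kappa$-Lipschitz on $[-1,2]$.

\emph{(b)} For $\delta>0$, the set $\Theta=\{s-t:\ s,t\in[0,1],\ |z(s)-z(t)|\le\delta\}$ is covered by at most $C$ compact intervals $W\subset[-1,1]$ such that
\[
|W|\lesssim\min(1,\delta/\kappa),\qquad |\Delta|+|\partial_t\Delta|\lesssim\delta\ \text{ on }[0,1]\times W .
\]

\emph{(c)} For $V>0$, a compact interval $S\subset[-1,2]$ has at most $C\{1+|S|(\kappa^2/V)^{1/3}\}$ $V$-laps.
\end{lemma}

\begin{proof}
The Jacobian $\nabla F$ is bounded and Lipschitz. The velocity $y=z'$ solves $y'=\nabla F(z)y$, so $|y|\asymp\kappa$ and $|y'|\lesssim\kappa$ on $[-1,2]$. Also $w'=\Phi(z)$, where $\Phi=\nabla f_j\cdot F$ is Lipschitz on bounded sets. This proves (a).

For (b), let $\theta\in\Theta$. Both $z$ and $z(\cdot+\theta)$ solve the equation, so Gr\"onwall's inequality gives $|z(t+\theta)-z(t)|\lesssim\delta$ for all $t\in[0,1]$. Taking $t=0$ shows that $|z(\theta)-z(\theta')|\lesssim\delta$ for $\theta,\theta'\in\Theta$. By Taylor's formula, $|z(\theta)-z(\theta')|\gtrsim\kappa|\theta-\theta'|$ whenever $|\theta-\theta'|\le c$.

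Cut $[-1,1]$ into $O(1)$ closed pieces of length at most $c$, and let $W$ be the convex hull of the part of $\Theta$ in one piece. Then $\kappa|W|\lesssim\delta$, and hence $|z(t+\theta)-z(t)|\lesssim\delta$ throughout $[0,1]\times W$. The Lipschitz properties of $f_j$ and $\Phi$ complete (b).

For (c), consider an interval $[s_0,s_0+\ell]\subset S$ with $\ell\le c\min\{1,(V/\kappa^2)^{1/3}\}$. Put $M=\nabla F(z(s_0))$ and $\tilde y(s)=e^{(s-s_0)M}y(s_0)$. On this interval $\|\nabla F(z)-M\|\lesssim\kappa\ell$, so $|y-\tilde y|\lesssim\kappa^2\ell^2$. The function $w$ is a coordinate of $y$. Let $\tilde w$ be the same coordinate of $\tilde y$, and put $\tilde v(s)=v(s_0)+\int_{s_0}^s\tilde w$. For small $c$ we have $|v-\tilde v|\le V/3$. Each lap lying in the interior of the interval therefore contains a zero of $\tilde w$, and forces $\tilde w\not\equiv0$.

By the Cayley--Hamilton theorem, $\tilde w$ solves a monic linear equation of order $p$ with bounded coefficients. If it had $p$ zeros in the interval, Rolle's theorem would give $\|\tilde w^{(i)}\|_\infty\le\ell^{p-i}\|\tilde w^{(p)}\|_\infty$ for $i<p$. The equation would then give $\|\tilde w^{(p)}\|_\infty\le C\ell\|\tilde w^{(p)}\|_\infty$, and so $\tilde w\equiv0$ for small $c$. Hence fewer than $p$ laps lie in the interior. Partition $S$ into such intervals, and add the laps that contain a partition point.
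\end{proof}

Fix $\gamma=10^{-5}$. A \emph{cell of level $D>0$} is a set $\cC=\{(t,s):t\in I,\ s-t\in J\}$, with compact intervals $I\subset[0,1]$ and $J\subset[-1,1]$, such that for one choice of sign
\begin{equation}\label{cell}
\kappa|J|^2\le D,\qquad |w(s)-w(t)\mp D|\le\gamma D\ \text{ on }\cC .
\end{equation}

\begin{lemma}\label{cover}
For $\delta>0$, the pairs $(t,s)\in[0,1]^2$ with $|z(s)-z(t)|\le\delta$ and $w(s)\ne w(t)$ are covered by countably many cells whose levels satisfy $\sum D^{3/2}\lesssim\delta^{3/2}$.
\end{lemma}

\begin{proof}
It suffices to treat one interval $W$ from Lemma \ref{traj}(b). For $t\in[0,1]$, let $\mathfrak m_t$ be the variation measure of $\theta\mapsto\sq\Delta(t,\theta)$ on $W$, plus $\sqrt\kappa$ times Lebesgue measure. It has no atoms. Lemmas \ref{root} and \ref{traj} give
\[
\mathfrak m_t(W)\lesssim\sqrt\kappa\,|W|+\sqrt\delta\lesssim\sqrt\delta .
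\]
Let $\lambda$ run over the integer powers of two with $\lambda\le C\delta$, and put
\[
Q_\lambda(t)=\mathfrak m_t\{\theta:\lambda/2\le|\Delta(t,\theta)|\le4\lambda\}.
\]
These sets have bounded overlap, so $\sum_\lambda Q_\lambda(t)\lesssim\sqrt\delta$.

For each $\lambda$, cut $[0,1]$ into equal intervals $I$ of length $\asymp\lambda/\delta$, short enough that every $\Delta(\cdot,\theta)$ with $\theta\in W$ oscillates by at most $\gamma\lambda/4$ on $I$. Choose $t_I\in I$ with $Q_\lambda(t_I)\le|I|^{-1}\int_IQ_\lambda$. Cut $W$ into consecutive intervals $J$ of $\mathfrak m_{t_I}$-mass $\gamma\sqrt\lambda/8$, the last possibly smaller. Keep $I\times J$ if it contains a point where $\lambda\le|\Delta|<2\lambda$, and let $D$ be the value of $|\Delta|$ at one such point. The kept sets cover all points of $[0,1]\times W$ with $\Delta\neq0$.

On a kept $J$, the function $\sq\Delta(t_I,\cdot)$ is bounded by $2\sqrt\lambda$ and oscillates by at most $\gamma\sqrt\lambda/8$. So $\Delta(t_I,\cdot)$ oscillates by at most $\gamma\lambda/2$ on $J$, and $\Delta$ by at most $\gamma\lambda$ on $I\times J$. Also $\sqrt\kappa|J|\le\sqrt\lambda$. Thus \eqref{cell} holds.

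Every kept $J$ lies in the set that defines $Q_\lambda(t_I)$, so at most $1+CQ_\lambda(t_I)/\sqrt\lambda$ are kept for each $I$. Therefore
\[
\sum D^{3/2}\lesssim\sum_\lambda\lambda^{3/2}\,\frac\delta\lambda\Big(1+\lambda^{-1/2}\int_0^1Q_\lambda\Big)
=\delta\sum_\lambda\Big(\sqrt\lambda+\int_0^1Q_\lambda\Big)\lesssim\delta^{3/2}.\qedhere
\]
\end{proof}

The next lemma shows that, within one cell, two passes cannot be confused for much longer than two tangent parabolas.

\begin{lemma}\label{one}
Let $\eps_0,\eps_1>0$, and suppose that $D_*=\eps_1^2/\eps_0$ satisfies $D_*^2\le\eps_0$. Let $\pi$ be an $\eta$-coupling concentrated on
\[
\Gamma=\{(t,s):|u(s)-u(t)|\le\eps_0,\ |v(s)-v(t)|\le\eps_1\}.
\]
Every cell $\cC$ of level $D\ge\eta^{-2/5}D_*$ satisfies $\pi(\cC)\lesssim\eta^{1/20}\sqrt{\eps_0/D}$.
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{\eps_0/D}$ and $\chi=\sqrt{D_*/D}\le\eta^{1/5}$, so that $\eps_1/D=\chi\tau$. We may assume that there is a point $(t_0,s_0)\in\Gamma\cap\cC$. Let
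\[
b=|J|,\qquad\theta_0=s_0-t_0,\qquad A=\max\{|w(t_0)|,|w(s_0)|\}\ge D/3 .
\]

\emph{Localization.} If $t,t'\in I$ and $|t-t'|\le b$, then $t+J$ meets $t'+J$, and \eqref{cell} gives $|w(t)-w(t')|\le2\gamma D$. Chaining this inequality yields
\begin{equation}\label{coarse}
b\,|w(t)-w(t_0)|\le2\gamma D\,(b+|t-t_0|),\qquad t\in I.
\end{equation}
On $I$, the derivative of $v(t+\theta_0)-v(t)$ has constant sign and modulus at least $(1-\gamma)D$. Hence, for $(t,s)\in\Gamma\cap\cC$,
\[
(1-\gamma)D|t-t_0|\le2\eps_1+|v(s)-v(t+\theta_0)|\le2\eps_1+b\{|w(t)|+(1+\gamma)D\}.
\]
With \eqref{coarse}, this gives $D|t-t_0|\le3\eps_1+5bA$.

If $bA\le\eps_1$, the bound on the $t$-marginal gives $\pi(\cC)\le16\chi\tau$, as required. Otherwise $\Gamma\cap\cC\subset T\times S$, where
\[
T=\{t\in I:|t-t_0|\le8bA/D\},\qquad S=T+J .
\]
By \eqref{coarse} and \eqref{cell},
\begin{equation}\label{flat}
|w-w(t_0)|\le30\gamma A\ \text{ on }T,\qquad |w-w(s_0)|\le30\gamma A\ \text{ on }S.
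\end{equation}
For two points $(t_1,s_1),(t_2,s_2)\in\Gamma\cap\cC$, write $\ell_t=t_2-t_1$ and $\ell_s=s_2-s_1$.

\emph{Case 1: both $|w(t_0)|$ and $|w(s_0)|$ are at least $A/4$.} Here $v$ is strictly monotone on $T$, so $T$ splits into at most two intervals on which $v$ does not change sign. Take $t_1,t_2$ in the same interval. We claim that $|\ell_s|\lesssim\tau$. To prove this we may assume $D|\ell_s|\ge1000\eps_1$.

The segment between the two points lies in $\cC\cap(T\times S)$. Parametrize it by $[0,1]$, denote averages along it by bars, and put $q=v(s)-v(t)$. Then
\[
q'=\ell_s\{w(s)-w(t)\}+(\ell_s-\ell_t)\,w(t),\qquad |\overline{q'}|\le2\eps_1 .
\]
Since $A/5\le|\overline{w(t)}|\le1.1A$, it follows that
\begin{equation}\label{shift}
0.8\,D|\ell_s|\le A|\ell_s-\ell_t|\le6\,D|\ell_s| .
\end{equation}
By \eqref{cell}, \eqref{flat} and \eqref{shift}, the oscillation of $q'$ is at most $362\gamma D|\ell_s|$. Comparing $q$ with its linear interpolant gives
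\[
|q|\le\eps_1+362\gamma D|\ell_s|\le0.005\,D|\ell_s| .
\]
Because $v$ does not change sign between $t_1$ and $t_2$, \eqref{flat} also gives
\[
|\overline{v(t)}|\ge\tfrac12|\ell_t|\min_T|w|\ge0.45\,|v(t_2)-v(t_1)|\ge0.45\,(0.24A|\ell_s|-2\eps_1)\ge0.1A|\ell_s| .
\]
The increment of $u(s)-u(t)$ along the segment is at most $2\eps_0$ in modulus. Therefore
\[
2\eps_0\ge\big|(\ell_s-\ell_t)\,\overline{v(t)}+\ell_s\,\bar q\big|\ge0.075\,D\ell_s^2 .
\]
This proves the claim, and the bound on the $s$-marginal gives $\pi(\cC)\lesssim\eta\tau$.

\emph{Case 2: one of $|w(t_0)|$ and $|w(s_0)|$ is below $A/4$.} Now $A\asymp D$ and $|T|+|S|\lesssim b\le\sqrt{D/\kappa}$. We use only these facts, the inclusion $\Gamma\cap\cC\subset T\times S$, \eqref{flat} and \eqref{rect}. All are symmetric in $t$ and $s$, so we may assume that
\[
|w|\ge0.9A\ \text{ on }T,\qquad |w|\le0.3A\ \text{ on }S .
\]
The second pass may loop and cross the first many times, so we treat its laps separately.

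Put $\zeta=\eta^{1/20}$ and $V=\zeta D\tau=\zeta\eps_1/\chi\ge\eps_1$. Pairs with $|v(s)|<2V$ have $|v(t)|\le3V$. This confines $t$ to an interval of length $O(\zeta\tau)$, so these pairs have mass $O(\zeta\tau)$. For every other pair, $s$ lies in one of the $V$-laps $S_1,\ldots,S_N$ of $S$. Let $a_i=\sup_{S_i}|w|$.

Take two pairs with $s_1,s_2\in S_i$. Write $U=|u(s_2)-u(s_1)|=\bar v|\ell_s|$, where $\bar v\ge V$ is a value of $|v|$ between $s_1$ and $s_2$. Since $V\ge\eps_1$, the values $v(t_1)$ and $v(t_2)$ have the same sign, so $u$ is monotone between $t_1$ and $t_2$ as well. The identity $(v^2)'=2wu'$ gives
\[
|v(t_2)^2-v(t_1)^2|\ge1.8A(U-2\eps_0),\qquad |v(s_2)^2-v(s_1)^2|\le0.6AU,
\]
and $|v(s_k)|\le\bar v+\sqrt{AU}$ for $k=1,2$. Also $|v(t_k)^2-v(s_k)^2|\le3\eps_1|v(s_k)|$. Hence
\[
1.2AU\le3.6A\eps_0+6\eps_1\big(\bar v+\sqrt{AU}\big).
\]
As $\eps_1\le\bar v$, this implies $AU\lesssim A\eps_0+\eps_1\bar v$. Dividing by $A\bar v$, and then using $0.9A|\ell_t|\le a_i|\ell_s|+2\eps_1$, we find
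\[
|\ell_s|\lesssim\frac{\eps_0}V+\frac{\eps_1}D\lesssim\frac\tau\zeta,\qquad\quad |\ell_t|\lesssim\frac{a_i}D\,\frac\tau\zeta+\chi\tau .
\]
Apply the third bound in \eqref{rect} if the first term in the estimate of $\ell_t$ is the larger one, and the first bound otherwise. The pairs with $s\in S_i$ then have mass
\[
\lesssim\sqrt{\eta a_i/D}\;\tau/\zeta+\chi\tau .
\]

A lap that contains no endpoint of $S$ contains a zero of $w$, so $\sqrt{a_i}$ is at most the variation of $\sq w$ on it. There are at most two other laps. Lemmas \ref{root} and \ref{traj}(a) give
\[
\sum_i\sqrt{a_i}\lesssim\sqrt\kappa\,|S|+\sqrt D\lesssim\sqrt D .
\]
Lemma \ref{traj}(c), with $|S|\lesssim\sqrt{D/\kappa}$ and $\kappa\lesssim1$, gives $N\lesssim1+D^{1/2}V^{-1/3}$. The assumption $D_*^2\le\eps_0$ is equivalent to $D_*^{1/2}\le\eps_1^{1/3}$, so
\[
\chi D^{1/2}V^{-1/3}=D_*^{1/2}V^{-1/3}\le(\chi/\zeta)^{1/3}.
\]
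Adding all contributions,
\[
\pi(\cC)\lesssim\tau\big\{\zeta+\sqrt\eta/\zeta+\chi+(\chi/\zeta)^{1/3}\big\}\lesssim\eta^{1/20}\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Under $\pi_r$ we have $|w(s)-w(t)|\lesssim rg^{\beta+1}$, because $f_j$ is Lipschitz. The mass of $\pi_r$ is at most $e^{-r/2}$, so Lemma \ref{reduce} gives \eqref{up1}.

For \eqref{up2}, apply Lemmas \ref{cover} and \ref{one} to $\pi_r$ with
\[
\delta=rg^{\beta+1},\qquad\eps_0=r^2h^{\beta+2},\qquad\eps_1=rh^{\beta+1},\qquad\eta=e^{-r/2}.
\]
Then $D_*=h^\beta$, and $D_*^2\le\eps_0$ because $\beta\ge2$. On the union of the cells of level below $\eta^{-2/5}D_*$, we have $|w(s)-w(t)|\le2\eta^{-2/5}D_*$. This union contributes at most $4\eta^{1/5}h^{2\beta}$ to $\int|w(s)-w(t)|^2d\pi_r$. The other cells contribute
\[
\lesssim\eta^{1/20}\sqrt{\eps_0}\sum D^{3/2}\lesssim e^{-r/40}r^{5/2}\,g^{3(\beta+1)/2}h^{(\beta+2)/2}.
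\]
Summing over $r$ proves \eqref{up2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dec}]
Lemma \ref{reduce} holds with the same proof for the seminorm obtained by omitting the first entry of \eqref{norm}. In the preceding argument, take $\delta$ to be a constant that bounds the diameter of the trajectory. The risk is then $O(h^{2\beta}+h^{(\beta+2)/2})=O(h^{(\beta+2)/2})$. Optimality is Theorem \ref{lower} with $n_k=0$ for $k\ne j$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Relabel the coordinates so that $j=1$ and $n_2=\min_{k\ne1}n_k$, and write $h=h_1$. Coordinates $3,\ldots,d$ and their right-hand sides will be zero, so we work in dimension two. Shift time so that the observation window is $[-0.05,0.95]$, and put $P=0.9$. We construct trajectories that pass the origin near times $0$ and $P$ with slightly different values of $f_1$.

Choose a smooth $P$-periodic curve $X:\R\to\R^2$ with $X(t)=(t^\nu/\nu!,0)$ for $|t|\le0.25$, whose state curve $Z=(X,\ldots,X^{(\nu-1)})$ embeds $\R/P\mathbb Z$ in $\R^{2\nu}$. To obtain one, let $X$ move with nonzero speed at all times outside $P\mathbb Z$. For odd $\nu$, let it trace a simple closed curve. For even $\nu$, let it go out along the horizontal axis, around a simple loop, and back along the axis, so that repeated points have opposite directions of motion. In both cases $Z$ is injective on $\R/P\mathbb Z$ and $Z'\ne0$.

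Let $\psi$ be smooth, equal to one on $[-0.01,0.01]$, and supported in $[-0.02,0.02]$. For $k=1,2$ and integers $l$ with $|l|\le1/(2h_k)$, put $s_{kl}=0.04\,lh_k$. Given coefficients $\xi_{kli}\in[-1,1]$, define
\[
b_k(t)=c_1h_k^{\beta+\nu}\sum_l\psi\Big(\frac{t-s_{kl}}{h_k}\Big)\sum_{i=0}^{\nu}\frac{\xi_{kli}}{i!}\Big(\frac{t-s_{kl}}{h_k}\Big)^i .
\]
We call the $l$th summand a \emph{bump}. The bumps of $b_k$ do not overlap, they are supported in $[-0.04,0.04]$, and $\|b_k\|_{C^{\beta+\nu}}\lesssim c_1$. For $0\le\omega\le c_1$, put
\[
B(t)=\Big(\frac{t^\nu}{\nu!}+b_1(t),\ b_2(t)\Big),\qquad
X_\omega(t)=(1+\omega)^{1-\nu}B\big((1+\omega)t\big)+\Big(0,\ \frac{\omega t^{\nu-1}}{(\nu-1)!}\Big).
\]
Let $\psi_1$ be smooth, equal to one on $[-0.2,0.2]$, and supported in $[-0.25,0.25]$. The trajectory is
\begin{equation}\label{path}
x(t)=X(t)+[\psi_1(X_0-X)](t)+[\psi_1(X_\omega-X)](t-P).
\end{equation}
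Its initial state $Z(-0.05)$ does not depend on $\xi$ or $\omega$.

\begin{lemma}\label{realize}
If $c_1$ is small enough, then on the observation window \eqref{path} solves a system in $\cP(\beta,L_0)$, where $L_0$ depends only on $\beta$ and $\nu$.
\end{lemma}

\begin{proof}
The function $B_1^{(\nu-1)}(t)=t+b_1^{(\nu-1)}(t)$ has derivative at least $1/2$. Let $\iota(z)$ be the solution of $B_1^{(\nu-1)}(\iota)=z_{1,\nu-1}$, and define
\[
G(z)=\big\{1+z_{2,\nu-1}-B_2^{(\nu-1)}(\iota(z))\big\}\,B^{(\nu)}(\iota(z)).
\]
Along the state curve of $X_\omega$, we have $\iota=(1+\omega)t$ and the braces equal $1+\omega$. Thus $X_0$ and $X_\omega$ both solve $x^{(\nu)}=G(z)$. The field $G$ is bounded in $C^\beta$ on bounded sets, uniformly in $\xi$, $h_1$ and $h_2$.

Let $\vartheta$ be the smooth projection from a tubular neighbourhood of the curve $Z$ onto $\R/P\mathbb Z$, with $\vartheta(Z(t))=t$. We have $\|x-X\|_{C^{\beta+\nu}}\lesssim c_1$. For small $c_1$, the map $t\mapsto\vartheta(z(t))$ therefore lifts to a diffeomorphism $\varphi$ of $\R$ with $|\varphi(t)-t|\le0.01$, $\varphi'\ge1/2$, and $\varphi'$ bounded in $C^\beta$.

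Let $\psi_2$ be a smooth function on $\R/P\mathbb Z$ that equals one within distance $0.1$ of zero and vanishes beyond distance $0.15$. Let $\psi_3$ be a fixed smooth cutoff, supported in the tubular neighbourhood and equal to one near the curve $Z$. Define
\[
f(z)=\psi_3(z)\Big[\psi_2(\vartheta(z))\,G(z)+\{1-\psi_2(\vartheta(z))\}\,x^{(\nu)}\big(\varphi^{-1}(\vartheta(z))\big)\Big],
\]
where the last term uses the representative of $\vartheta(z)$ in $(0,P)$. This field is bounded in $C^\beta$.

Let $t$ lie in the window. Then $\psi_3(z(t))=1$ for small $c_1$. If $\psi_2(\vartheta(z(t)))\ne0$, then $t$ is within $0.2$ of $0$ or of $P$, so $G(z(t))=x^{(\nu)}(t)$. If $\psi_2(\vartheta(z(t)))\ne1$, then $\varphi(t)\in(0,P)$, so the last factor equals $x^{(\nu)}(t)$. Hence $f(z(t))=x^{(\nu)}(t)$.
\end{proof}

The loss evaluates the estimator at the exact state, and that state carries information about the system. The testing argument must therefore compare the joint laws of the data and the evaluation point.

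\begin{lemma}\label{test}
For $k=0,1$, draw a system from a prior $\Pi_k$, generate data from it, and let $Z_k\in\R^p$ be a function of the system. Suppose that every data law that can occur is within total variation $1/8$ of one law $P_*$. Suppose also that the laws of $Z_0$ and $Z_1$ are within total variation $1/4$. Then, for all constants $a_0,a_1$ and every estimator,
\[
\E_0|\tilde f_1(Z_0)-a_0|^2+\E_1|\tilde f_1(Z_1)-a_1|^2\ge(a_0-a_1)^2/4 .
\]
\end{lemma}

\begin{proof}
The joint law of the data and $Z_k$ is within $1/8$ of the product of $P_*$ and the law of $Z_k$. The two joint laws therefore have a common part of mass at least $1/2$. Integrate the inequality $(y-a_0)^2+(y-a_1)^2\ge(a_0-a_1)^2/2$ over this common part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Two observations will verify the hypotheses of Lemma \ref{test}.

First, by \eqref{design} and \eqref{path}, deleting one bump of $b_k$ changes the means of $O(1+n_kh_k)$ observations, each by $O(c_1h_k^{\beta+\nu})$, and changes no others. The Kullback--Leibler divergence is $O(c_1^2)$. By Pinsker's inequality we can fix $c_1$ so that deleting one bump from each of $b_1,b_2$ moves the data law by at most $1/8$ in total variation.

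Second, let $\xi$ be uniform on $[-1,1]^q$ with $q\le2\nu$. Suppose that two affine maps have linear parts within $\eps$ of the identity and constant parts within $\eps$ of each other. Then the two images of $\xi$ are at total variation distance $O(\eps)$. We apply this to \emph{normalized states}, in which $z_{k,i}$ is divided by $c_1h_k^{\beta+\nu-i}$. The constant $c_2$ below is chosen sufficiently small after $c_1$. In each step we bound the maximal risk below by a Bayes risk, as Lemma \ref{realize} permits.

\emph{The term $h^{2\beta}$.} Take $\omega=0$ and $b_2=0$. Let the $\xi_{1l\nu}$ be random signs, and let the $\xi_{1li}$ with $i<\nu$ be uniform on $[-1,1]$, all independent. Fix $t$ with $|t-s_{1l}|\le c_2h$, and condition on the other bumps. Under the two hypotheses $\xi_{1l\nu}=\pm1$, we have $f_1(z(t))=1\pm c_1h^\beta$.

The state of coordinate $2$ is zero. The normalized state of coordinate $1$ is affine in $(\xi_{1li})_{i<\nu}$, with linear part within $O(c_2)$ of the identity. Its constant parts under the two hypotheses differ by $O(c_2)$. By Lemma \ref{test}, the Bayes risk at $t$ is $\gtrsim h^{2\beta}$. These times have total measure $\gtrsim1$, which gives the term $h^{2\beta}$.

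If $g^{\beta+1}\le h^\beta$, then $\varrho_1\le2h^{2\beta}$ and the proof is complete. Assume from now on that $g^{\beta+1}>h^\beta$, so that $g=h_2>h$. Take $\omega=c_2g^{\beta+1}$, and set every $\xi_{kl\nu}$ to zero. We use a single prior, and compare the evaluation points $z(t)$ and $z(t^*)$, where $|t|\le0.04$ and $t^*=P+t/(1+\omega)$. By \eqref{path},
\begin{equation}\label{two}
z_{k,i}(t)=B_k^{(i)}(t),\qquad
z_{k,i}(t^*)=(1+\omega)^{i+1-\nu}\Big\{B_k^{(i)}(t)+\mathbf 1_{\{k=2\}}\frac{\omega t^{\nu-1-i}}{(\nu-1-i)!}\Big\}.
\end{equation}
Wherever $b_1^{(\nu)}(t)=0$, the values of $f_1$ at these two points are $1$ and $1+\omega$.

\emph{The second term for $\nu=1$.} Take $b_1=0$, and let the $\xi_{2l0}$ be independent and uniform on $[-1,1]$. Fix $t$ with $|t-s_{2l}|\le0.01g$, and condition on the other bumps. The two states are
\[
(t,\ c_1g^{\beta+1}\xi_{2l0})\qquad\text{and}\qquad(t,\ c_1g^{\beta+1}\xi_{2l0}+\omega).
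\]
Their laws are within total variation $c_2/c_1$. By Lemma \ref{test}, the Bayes risks at $t$ and $t^*$ add up to at least $\omega^2/4$. These times $t$ have total measure $\gtrsim1$, and $dt^*/dt\ge1/2$. The integrated risk is therefore $\gtrsim g^{2\beta+2}$.

\emph{The second term for $\nu\ge2$.} Keep only the two bumps with $l=0$. Let their $2\nu$ coefficients with $i<\nu$ be independent and uniform on $[-1,1]$. Put
\[
\tau=(h^{\beta+2}/g^{\beta+1})^{1/2}\le h,
\]
and fix $|t|\le c_2\tau$, so that $b_1^{(\nu)}(t)=0$. Both normalized states in \eqref{two} are affine in the coefficients, with linear parts within $O(c_2)$ of the identity.

It remains to compare their constant parts. In the entry $(1,\nu-1)$ they are equal. In an entry $(1,i)$ with $i\le\nu-2$, they differ by at most
\[
\frac{C\omega|t|^{\nu-i}}{c_1h^{\beta+\nu-i}}\le\frac{C\omega t^2}{c_1h^{\beta+2}}\le\frac{Cc_2^3}{c_1}.
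\]
In an entry $(2,i)$, they differ by at most
\[
\frac{\omega|t|^{\nu-1-i}}{c_1g^{\beta+\nu-i}}\le\frac{c_2}{c_1}.
\]
For small $c_2$, Lemma \ref{test} again shows that the Bayes risks at $t$ and $t^*$ add up to at least $\omega^2/4$. Integrating over $|t|\le c_2\tau$ gives a risk
\[
\gtrsim\omega^2\tau\asymp g^{3(\beta+1)/2}h^{(\beta+2)/2}.
\]
All the systems used share one initial state and depend on only $2\nu$ inputs, which proves the last assertion of the theorem.
\end{proof}

\end{document}
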